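\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,parskip}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\bN}{{\bm{N}}}
\newcommand{\e}{{\bm{e}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A Short Proof of the Maximal Inequalities for SE Processes]{A Short Proof of the Maximal Inequalities for Separately Exchangeable Empirical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the local maximal inequality of Chiang (2025) for separately exchangeable arrays, and obtains the global inequality on the way. The existing proof splits the array into i.i.d.\ transversal groups and then uses the contraction principle, the Hoffmann--J\o rgensen inequality and an implicit inequality for the entropy integral. We dispense with all four. Instead we bound the empirical radius of the function class on the array itself, one clustering dimension at a time, with a single finite net. Khintchine's inequality is the only tool that we import. The argument also covers every moment $q\in[1,\infty)$ and gives a smaller remainder term.
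\end{abstract}

\allowdisplaybreaks
\maketitle

\section{Introduction}

This paper gives an elementary proof of the local maximal inequality for empirical processes of separately exchangeable (SE) arrays, for any index dimension $K$ and any pointwise measurable class of functions. SE arrays are the standard model for multiway clustered data (see \citealt{DDG2021,CKS2023}). Maximal inequalities for them have recently been applied to debiased machine learning \citep{ChenChiang2026} and to non-smooth M-estimation \citep{ChiangRafi2026}.

The local inequality is Theorem 2 of \citet{Chiang2025}. It extends the i.i.d.\ inequalities of \citet{vdVW2011} and \citet{CCK2014}, and its proof is modelled on that of \citet{ChenKato2020} for $U$-processes. After symmetrisation and chaining, the difficulty is to control the \emph{empirical radius} of the class, that is, its largest empirical $L^2$ norm. To do so, \citet{Chiang2025} partitions the index set into transversal groups of i.i.d.\ observations. Within a group, the proof applies the contraction principle, the Hoffmann--J\o rgensen inequality and a second chaining argument. The result is an implicit inequality for the entropy integral, which is solved by concavity and a lemma of \citet{vdVW2011}. First-order components are handled separately, by quoting the i.i.d.\ theorem. The latest version known to us, Theorem 5 of \citet{ChenChiang2026}, follows the same strategy.

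We replace these steps by a direct estimate. The squared radius needs only one Rademacher sign per cluster, in one dimension at a time, and along a single dimension the clusters are already conditionally independent. No partition is therefore required. Nor does the squared radius need chaining: one finite net gives an ordinary quadratic inequality for it. The proof treats all orders together, including the i.i.d.\ case. Apart from the inequalities of Jensen, H\"older and Minkowski, it quotes only Khintchine's inequality. The symmetrisation and chaining bounds, which the earlier proof cites, are proved here as well.

Several ingredients have precedents. The Hoeffding-type decomposition and its symmetrisation are due to \citet{CKS2023}, and chaining for Rademacher chaos is classical (\citealt{dlPG1999}, Chapter 5). Starting the chain at a fixed scale, so that the bound is linear in the empirical radius, appears in \citet{LDB2015}. They treat bounded classes and i.i.d.\ data, and reach a quadratic inequality through the contraction principle. Controlling empirical $L^2$ norms by one net goes back to Le Cam's square root trick (see \citealt{GineZinn1984}), and we close the estimate by Cauchy--Schwarz as in \citet{Rudelson1999}. Lemma \ref{lem:cluster} adapts the threshold bound for dependent maxima of \citet{LaiRobbins1976}; see also \citet{Downey1990}. Our contribution is the radius estimate on the dependent array, with an unbounded envelope, and the proof that results from it.

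We adopt the setting of \citet{Chiang2025}. Let $\{X_\bi:\bi\in\N^K\}$ be a separately exchangeable and dissociated array with marginal law $P$. It is given through its Aldous--Hoover--Kallenberg representation (\citealt{Kallenberg2005}, Chapter 7)
\begin{equation}\label{eq:AHK}
X_\bi=\tau\bigl(\{U_{\bi\odot\e}\}_{\e\in\{0,1\}^K\setminus\{\bm 0\}}\bigr),
\end{equation}
where $\tau$ is measurable, $\odot$ is the coordinatewise product, and the variables $U_{\bm m}$, $\bm m\in(\N\cup\{0\})^K\setminus\{\bm 0\}$, are i.i.d. We observe $X_\bi$ for $\bi\in[\bN]=\prod_{j=1}^K[N_j]$ and put $n=\min_jN_j$.

Throughout, $\calF$ is a class of measurable functions with $Pf=0$ and $|f|\le F$, where the envelope $F$ is integrable. The class is \emph{pointwise measurable}: each of its members is the pointwise limit of a sequence from a fixed countable subclass.

\subsection{Notation}
Write $[m]=\{1,\dots,m\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. Vectors are compared coordinatewise, and $\calE_k$ is the set of $\e\in\{0,1\}^K$ with exactly $k$ ones. For a measure $Q$, let $Qf=\int f\,dQ$ and $\|f\|_{Q,r}=(Q|f|^r)^{1/r}$. The letter $P$ is also used for the law of the latent variables on which a function depends. For a random variable $\xi$, let $\|\xi\|_r=(\E|\xi|^r)^{1/r}$. We write $\|H\|_\calF=\sup_{f\in\calF}|H(f)|$, and $N(T,d,\eta)$ for the least number of closed $d$-balls of radius $\eta$ that cover $T$. The $\eps_{j,t}$ are independent Rademacher signs, independent of $U=(U_{\bm m})$. Constants hidden in $\lesssim$ depend only on the order $k$ and the moment $q$.

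\section{Main Results}

We first recall the Hoeffding-type decomposition. For $\e\in\{0,1\}^K$, let $P_\e f$ be the function of $\{U_{\bi\odot\e'}\}_{\bm 0\ne\e'\le\e}$ obtained from $f(X_\bi)$ by integrating out the other variables in \eqref{eq:AHK}. The projections $\pi_\e f$ are determined recursively by $P_\e f=\sum_{\e'\le\e}\pi_{\e'}f$, so that $\pi_{\bm 0}f=Pf=0$. With $I_{\bN,\e}=\{\bi\odot\e:\bi\in[\bN]\}$, the sample mean of $f(X_\bi)$ is the sum over $\e\neq\bm 0$ of
\[
H_\bN^\e(f)=\frac1{|I_{\bN,\e}|}\sum_{\bi\in I_{\bN,\e}}(\pi_\e f)\bigl(\{U_{\bi\odot\e'}\}_{\bm 0\ne\e'\le\e}\bigr).
\]

Fix $1\le k\le K$ and $\e\in\calE_k$, and relabel the coordinates so that the ones of $\e$ come first. Abbreviate
\[
I=I_{\bN,\e},\qquad Z_\bi=\{U_{\bi\odot\e'}\}_{\bm 0\ne\e'\le\e},\qquad G=P_\e F,
\]
and let $\Q$ be the empirical measure of $(Z_\bi)_{\bi\in I}$. For $j\in[k]$, let $\sE_j$ integrate out every $U_{\bm m}$ with $m_j\ne0$. These conditional expectations commute by Fubini's theorem, and inclusion--exclusion solves the recursion for $\pi_\e f$:
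\begin{equation}\label{eq:proj}
(\pi_\e f)(Z_\bi)=(1-\sE_1)\cdots(1-\sE_k)\,(P_\e f)(Z_\bi).
\end{equation}

The uniform entropy integral is
\[
J_\e(\delta)=\int_0^\delta h(\eta)^k\,d\eta,\qquad
h(\eta)=\sup_Q\bigl\{1+\log N\bigl(P_\e\calF,\|\cdot\|_{Q,2},\eta\|G\|_{Q,2}\bigr)\bigr\}^{1/2},
\]
where $P_\e\calF=\{P_\e f:f\in\calF\}$ and $Q$ ranges over finitely supported probability measures with $0<\|G\|_{Q,2}<\infty$. Since $h$ is non-increasing,
\begin{equation}\label{eq:hJ}
1\le h(\delta)^k\le J_\e(\delta)/\delta .
\end{equation}

We begin with the global inequality, Theorem 1 of \citet{Chiang2025}. Its proof is also the first half of the proof of the local one.

\begin{theorem}[Global maximal inequality]\label{thm:global}
For every $q\in[1,\infty)$,
\[
|I_{\bN,\e}|^{1/2}\bigl(\E\|H_\bN^\e\|_\calF^q\bigr)^{1/q}\lesssim J_\e(1)\|F\|_{P,q\vee2}.
\]
\end{theorem}

\begin{proof}
Put $p=q\vee2$. We may assume that $J_\e(1)$ and $\|G\|_{P,p}$ are finite. By dominated convergence, $\|H_\bN^\e\|_\calF$ almost surely equals the supremum over a countable subclass. By monotone convergence, it therefore suffices to bound the maximum over an arbitrary finite subclass $\calF_0$, with $h$ and $J_\e$ still those of $\calF$. Put
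\[
\calG=P_\e\calF_0,\qquad R=\max_{g\in\calG}\|g\|_{\Q,2}.
\]
We show that, for every $\delta\in(0,1]$,
\begin{equation}\label{eq:chain}
|I|^{1/2}\bigl\|\,\|H_\bN^\e\|_{\calF_0}\bigr\|_p\lesssim h(\delta)^k\|R\|_p+J_\e(\delta)\|G\|_{P,p}.
\end{equation}
Jensen's inequality gives
\begin{equation}\label{eq:env}
\|R\|_p\le\bigl\|\,\|G\|_{\Q,2}\bigr\|_p\le\|G\|_{P,p}\le\|F\|_{P,p},
\end{equation}
so the theorem follows from \eqref{eq:chain} and \eqref{eq:hJ} with $\delta=1$.

By \eqref{eq:proj} and symmetrisation (Lemma \ref{lem:sym}), the left side of \eqref{eq:chain} is at most $2^k\|\max_{g\in\calG}|S(g)|\,\|_p$, where
\[
S(g)=|I|^{-1/2}\sum_{\bi\in I}\eps_{1,i_1}\cdots\eps_{k,i_k}\,g(Z_\bi).
\]
Hold $U$ fixed. For $\eta>0$, take a minimal cover of $P_\e\calF$ by $L^2(\Q)$-balls of radius $\eta\|G\|_{\Q,2}$, and pick a member of $\calG$ from each ball that meets $\calG$. This gives a map $g\mapsto g_\eta$ from $\calG$ into itself with
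\begin{equation}\label{eq:net}
\|g-g_\eta\|_{\Q,2}\le2\eta\|G\|_{\Q,2},\qquad 1+\log\bigl|\{g_\eta:g\in\calG\}\bigr|\le h(\eta)^2.
\end{equation}
(If $\|G\|_{\Q,2}=0$, a constant map will do.) With $\delta_l=2^{-l}\delta$,
\[
S(g)=S(g_\delta)+\sum_{l\ge1}S(g_{\delta_l}-g_{\delta_{l-1}}).
\]
Here $\|g_\delta\|_{\Q,2}\le R$. The $l$-th difference has $L^2(\Q)$ norm at most $6\delta_l\|G\|_{\Q,2}$, and it takes at most $\exp\{2h(\delta_l)^2-2\}$ values as $g$ varies. Apply the bound for finite maxima (Lemma \ref{lem:max}) to each term. It shows that the conditional $L^p$ norm of $\max_g|S(g)|$ is at most a constant times
\[
h(\delta)^kR+\|G\|_{\Q,2}\sum_{l\ge1}\delta_lh(\delta_l)^k .
\]
The sum is at most $2J_\e(\delta)$, because $\delta_lh(\delta_l)^k\le2\int_{\delta_{l+1}}^{\delta_l}h(\eta)^k\,d\eta$. Taking the $L^p$ norm over $U$ and using \eqref{eq:env} proves \eqref{eq:chain}.
\end{proof}

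The local inequality follows once the crude bound \eqref{eq:env} on $R$ is replaced by one that reflects the population radius.

\begin{theorem}[Local maximal inequality]\label{thm:local}
Let $\sigma_\e>0$ satisfy $\sup_{f\in\calF}\|P_\e f\|_{P,2}\le\sigma_\e\le\|P_\e F\|_{P,2}<\infty$, and put
\[
\delta_\e=\sigma_\e/\|P_\e F\|_{P,2},\qquad M_\e=\max_{t\in[n]}(P_\e F)(Z_{(t,\dots,t)}).
\]
Then, for every $q\in[1,\infty)$ and $p=q\vee2$,
\begin{equation}\label{eq:main}
|I_{\bN,\e}|^{1/2}\bigl(\E\|H_\bN^\e\|_\calF^q\bigr)^{1/q}\lesssim
J_\e(\delta_\e)\|P_\e F\|_{P,p}+\Bigl(\frac{J_\e(\delta_\e)}{\delta_\e}\Bigr)^{1+1/k}\frac{\|M_\e\|_p}{\sqrt n}.
\end{equation}
In particular,
\begin{equation}\label{eq:chiang}
|I_{\bN,\e}|^{1/2}\,\E\|H_\bN^\e\|_\calF\lesssim
J_\e(\delta_\e)\|P_\e F\|_{P,2}+\frac{J_\e^2(\delta_\e)\|M_\e\|_2}{\sqrt n\,\delta_\e^2}.
\end{equation}
\end{theorem}

\begin{remark}
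Inequality \eqref{eq:chiang} is Theorem 2 of \citet{Chiang2025}. It follows from \eqref{eq:main} with $q=1$, since $J_\e(\delta_\e)/\delta_\e\ge1$ and $1+1/k\le2$. A reader who wants only \eqref{eq:chiang} may take $p=2$ below, in which case $\|\cdot\|_{p/2}$ is just an expectation.
\end{remark}

\begin{proof}
Write $\sigma=\sigma_\e$ and $\delta=\delta_\e$, and keep the reductions and notation of the preceding proof. For $j\in[k]$ and $t\in[N_j]$, let $\Q_{j,t}$ be the part of $\Q$ carried by the cluster $\{\bi\in I:i_j=t\}$, and let $D^2$ be the largest contribution of a cluster to $\Q G^2$:
\[
\Q_{j,t}\phi=\frac1{|I|}\sum_{\bi\in I:\,i_j=t}\phi(Z_\bi),\qquad D^2=\max_{j,t}\Q_{j,t}G^2 .
\]
Thus $\sum_t\Q_{j,t}=\Q$, and $\Q_{j,t}$ has total mass $1/N_j\le1/n$. The following fact involves only the envelope, and is proved after the theorem.

\begin{lemma}[Largest cluster]\label{lem:cluster}
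$\|D\|_p\le2^{1/p}\|M_\e\|_p/\sqrt n$.
\end{lemma}

The main step is the radius estimate
\begin{equation}\label{eq:radius}
\|R\|_p\lesssim\delta\|G\|_{P,p}+h(\delta)\|D\|_p .
\end{equation}
Since $\sE_1\cdots\sE_k\Q g^2=Pg^2$, we have the telescoping identity
\[
\Q g^2=Pg^2+\sum_{j=1}^k\sE_1\cdots\sE_{j-1}(1-\sE_j)\Q g^2 .
\]
Take the maximum over $g\in\calG$ and then the $L^{p/2}$ norm. Jensen's inequality removes $\sE_1\cdots\sE_{j-1}$, and Lemma \ref{lem:sym} with $B=\{j\}$ gives
\begin{equation}\label{eq:square}
\|R\|_p^2\le\sigma^2+2\sum_{j=1}^k\Bigl\|\max_{g\in\calG}|T_j(g)|\Bigr\|_{p/2},
\qquad T_j(g)=\sum_{t=1}^{N_j}\eps_{j,t}\,\Q_{j,t}g^2 .
\end{equation}
Hold $U$ fixed and use the net \eqref{eq:net} at the single scale $\delta$. By the Cauchy--Schwarz inequality,
\[
|T_j(g)-T_j(g_\delta)|\le\Q|g^2-g_\delta^2|\le\|g-g_\delta\|_{\Q,2}\|g+g_\delta\|_{\Q,2}\le4\delta\|G\|_{\Q,2}R .
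\]
The coefficients of the Rademacher sum $T_j(g_\delta)$ satisfy
\[
\sum_t(\Q_{j,t}g_\delta^2)^2\le D^2\sum_t\Q_{j,t}g_\delta^2\le D^2R^2 .
\]
Hence, by Lemma \ref{lem:max} with $k=1$, the conditional $L^{p/2}$ norm of $\max_g|T_j(g)|$ is at most a constant times $R\{\delta\|G\|_{\Q,2}+h(\delta)D\}$. Take the $L^{p/2}$ norm over $U$, and apply the Cauchy--Schwarz inequality and \eqref{eq:env}. Then \eqref{eq:square} becomes
\[
\|R\|_p^2\le\sigma^2+b\|R\|_p,\qquad b=C\{\delta\|G\|_{P,p}+h(\delta)\|D\|_p\},
\]
with $C=C(k,p)$. As $\|R\|_p$ is finite, it follows that $\|R\|_p\le\sigma+b$. This proves \eqref{eq:radius}, because $\sigma\le\delta\|G\|_{P,p}$.

Substituting \eqref{eq:radius} into \eqref{eq:chain} and using $\delta h(\delta)^k\le J_\e(\delta)$, we obtain
\begin{equation}\label{eq:sharper}
|I|^{1/2}\bigl(\E\|H_\bN^\e\|_\calF^q\bigr)^{1/q}\lesssim J_\e(\delta)\|G\|_{P,p}+h(\delta)^{k+1}\|D\|_p .
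\end{equation}
Lemma \ref{lem:cluster} and \eqref{eq:hJ} now give \eqref{eq:main}.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:cluster}}
The variables $\xi_t=G^p(Z_{(t,\dots,t)})$, $t\in[n]$, are i.i.d. Put $\lambda=\E\max_t\xi_t=\E M_\e^p$ and $\xi_t^*=\max_{s\ne t}\xi_s$, with $\xi_1^*=0$ if $n=1$. Then $\xi_t^*$ is independent of $\xi_t$ and has mean at most $\lambda$. Jensen's inequality gives
\[
nP(G^p-\lambda)_+=\sum_t\E(\xi_t-\lambda)_+\le\E\sum_t(\xi_t-\xi_t^*)_+\le\lambda,
\]
where the last step holds because at most one summand is non-zero. Since $\Q_{j,t}\le\Q$ has mass at most $1/n$, H\"older's inequality gives
\[
(\Q_{j,t}G^2)^{p/2}\le n^{1-p/2}\,\Q_{j,t}G^p\le n^{1-p/2}\bigl\{\lambda/n+\Q(G^p-\lambda)_+\bigr\}.
\]
The right side does not depend on $(j,t)$, so it bounds $D^p$. Its mean is at most $2\lambda n^{-p/2}$. \qed

\medskip

We close with the usual specialisation. The class $\calF$ is of \emph{VC-type} with characteristics $(A,v)$ if $N(\calF,\|\cdot\|_{Q,2},\eta\|F\|_{Q,2})\le(A/\eta)^v$ for all $\eta\in(0,1]$ and all finitely supported probability measures $Q$. Corollary 1 of \citet{Chiang2025} has the exponent $k$ in its second term, and \eqref{eq:main} lowers it to $(k+1)/2$.

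\begin{corollary}\label{cor:VC}
In the setting of Theorem \ref{thm:local}, let $\calF$ be of VC-type with $A\ge\exp(1)$ and $v\ge1$. Then, with $L=v\log(A\vee n)$,
\[
|I_{\bN,\e}|^{1/2}\,\E\|H_\bN^\e\|_\calF\lesssim\sigma_\e L^{k/2}+\frac{\|M_\e\|_2}{\sqrt n}L^{(k+1)/2}.
\]
\end{corollary}

\begin{proof}
We first transfer the entropy bound to $P_\e\calF$; compare Lemma 5.4 of \citet{ChenKato2020}. Given $Q$, the formula $\mu\phi=Q[G\,P_\e(F\phi)]/QG^2$ defines a probability measure on $\{F>0\}$. By the Cauchy--Schwarz inequality,
\[
\|P_\e f-P_\e f'\|_{Q,2}\le\|G\|_{Q,2}\,\|(f-f')/F\|_{\mu,2}.
\]
Suppose that $P_\e f_1,\dots,P_\e f_m$ are pairwise more than $2\eta\|G\|_{Q,2}$ apart in $L^2(Q)$. Then the bounded functions $f_a/F$ are more than $2\eta$ apart in $L^2(\mu)$. By the law of large numbers, the same holds for some finitely supported $\mu'$ on $\{F>0\}$. With $dQ'\propto F^{-2}d\mu'$, the $f_a$ are more than $2\eta\|F\|_{Q',2}$ apart in $L^2(Q')$, so $m\le(A/\eta)^v$.

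A maximal separated set is a net, so $h(\eta)^2\le1+v\log(2A/\eta)$ for $\eta\le1$. Integration gives $J_\e(\delta)\lesssim\delta\{v\log(A/\delta)\}^{k/2}$ for $\delta\le1$. Now apply \eqref{eq:main} with $\sigma_\e\vee n^{-1/2}\|G\|_{P,2}$ in place of $\sigma_\e$. The corresponding $\delta$ is at least $n^{-1/2}$, so $J_\e(\delta)/\delta\lesssim L^{k/2}$. The claim follows because $\|G\|_{P,2}\le\|M_\e\|_2$.
\end{proof}

\section{Conclusion}

The local maximal inequality for SE arrays follows from two estimates. The chaining bound \eqref{eq:chain} is linear in the empirical radius, and the bound \eqref{eq:radius} controls that radius with one net. Both rest on the conditional independence of the clusters along each dimension, so the array never has to be rearranged into i.i.d.\ groups. The diagonal maximum $M_\e$ enters only in the last step. As \eqref{eq:sharper} shows, it can be replaced by the largest contribution of a single cluster, which may be useful when cluster averages of the envelope are better behaved than its individual values.

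\appendix
\section{Auxiliary Lemmas}

Both lemmas are known, and we prove them to keep the paper self-contained. The first is a version of Lemma B.1 of \citet{CKS2023}.

\begin{lemma}[Symmetrisation]\label{lem:sym}
Let $r\ge1$, let $B\subset[k]$, and let $\Phi$ be a finite class with $\|\phi\|_{P,r}<\infty$ for all $\phi\in\Phi$. Then
\[
\Bigl\|\max_{\phi\in\Phi}\Bigl|\sum_{\bi\in I}\prod_{j\in B}(1-\sE_j)\,\phi(Z_\bi)\Bigr|\,\Bigr\|_r
\le2^{|B|}\Bigl\|\max_{\phi\in\Phi}\Bigl|\sum_{\bi\in I}\prod_{j\in B}\eps_{j,i_j}\,\phi(Z_\bi)\Bigr|\,\Bigr\|_r .
\]
\end{lemma}

\begin{proof}
Let $Y_t$ be independent integrable random vectors indexed by $\Phi$, let $(Y_t')$ be an independent copy, and let $\eps_t$ be Rademacher signs independent of both. By Jensen's inequality and the symmetry of $Y_t-Y_t'$,
\[
\E\Bigl\|\sum_t(Y_t-\E Y_t)\Bigr\|_\Phi^r\le\E\Bigl\|\sum_t\eps_t(Y_t-Y_t')\Bigr\|_\Phi^r\le2^r\,\E\Bigl\|\sum_t\eps_tY_t\Bigr\|_\Phi^r .
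\]
Take the elements $j$ of $B$ in increasing order. Condition on the signs $\eps_{l,\cdot}$ with $l<j$ and on the $U_{\bm m}$ with $m_j=0$. The vectors
\[
Y_t(\phi)=\sum_{\bi\in I:\,i_j=t}\ \prod_{l\in B,\,l<j}\eps_{l,i_l}\prod_{l\in B,\,l>j}(1-\sE_l)\,\phi(Z_\bi),\qquad t\in[N_j],
\]
then depend on the disjoint families $\{U_{\bm m}:m_j=t\}$. They are therefore conditionally independent, with conditional means $\sE_jY_t$. The first display replaces the factor $1-\sE_j$ by $\eps_{j,i_j}$, at the cost of a factor $2$ in the $L^r$ norm.
\end{proof}

The second is the standard bound for a finite maximum of Rademacher chaoses (compare \citealt{dlPG1999}, Chapters 3 and 4). We derive it from Khintchine's inequality: $\|\sum_t\eps_tb_t\|_s^2\le s\sum_tb_t^2$ for real $b_t$ and $s\ge2$.

\begin{lemma}[Finite maxima]\label{lem:max}
Let $k\ge1$ and $r\ge1$. Let $\mathcal A$ be a set of $m$ real arrays $(a_\bi)$, indexed by a product of $k$ finite sets, each with $\sum_\bi a_\bi^2\le\rho^2$. Then
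\[
\Bigl\|\max_{a\in\mathcal A}\Bigl|\sum_\bi\eps_{1,i_1}\cdots\eps_{k,i_k}a_\bi\Bigr|\,\Bigr\|_r\le2\{2r(1+\log m)\}^{k/2}\rho .
\]
\end{lemma}

\begin{proof}
Write the sum as $V_a=\sum_t\eps_{k,t}W_t$, where each $W_t$ is a sum of the same form of order $k-1$. For $s\ge2$, Khintchine's inequality given the $W_t$, followed by Minkowski's inequality, yields
\[
\|V_a\|_s^2\le s\Bigl\|\sum_tW_t^2\Bigr\|_{s/2}\le s\sum_t\|W_t\|_s^2 .
\]
By induction on $k$, $\|V_a\|_s^2\le s^k\sum_\bi a_\bi^2$. Take $s=2r(1+\log m)$. Then $s\ge r$ and $m^{1/s}\le2$, so
\[
\Bigl\|\max_a|V_a|\Bigr\|_r\le\Bigl(\sum_a\|V_a\|_s^s\Bigr)^{1/s}\le2s^{k/2}\rho .\qedhere
\]
\end{proof}

\end{document}
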